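# The Limits of Focusing in Adaptive Sensing for Principal Eigenvector Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two adaptive measurements from each of $t$ samples determine the principal eigenvector of a $d$-dimensional covariance to squared error of order $d^2/t$, which is $d$ times the error with full samples. Saad-Falcon, Ancelin and Romberg trace this factor to a measurement budget shared among $d$ coordinates. Their argument suggests that a user who needs only $k$ coordinates could focus the budget and reach $k^2/t$. We determine how far focusing can go. For fixed eigenvalues, and after the usual warmup, the minimax squared error for $k$ prescribed coordinates is of order
$$\frac kt\,\min\Big\{d,\;k\Big(1+\frac{d^3}{t}\Big)\Big\}.$$
Focusing therefore gains nothing until $t\asymp kd^2$. A single coordinate, or the leading eigenvalue, reaches its fully observed rate only at $t\asymp d^3$, the sample size previously associated with *non-adaptive* sensing. Our upper and lower bounds match up to absolute constants for every quadratic loss, every number $m\ge2$ of measurements, and every eigengap $\Delta\le\lambda_2$. The obstruction is that the unknown trailing covariance determines which directions should be measured. Spiked covariances can be easier by a factor $d^{2/3}$.

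## 1. Introduction

Many uses of a principal component involve a small part of it, such as its loadings on one subarray, its response in one direction, or the variance that it explains. With full samples, a linear functional of the eigenvector can be estimated with dimension-free squared error $O(1/t)$ once $t\gtrsim d$ (Koltchinskii et al., 2020).

Saad-Falcon et al. (2025) study a sensor that takes two linear measurements of each sample. For the whole eigenvector they give the adaptive rate $\lambda_1\lambda_2d^2/(\Delta^2t)$ and the non-adaptive lower bound $\lambda_2^2d^3/(\Delta^2t)$. Their adaptive lower bound uses the fact that a typical coordinate receives a fraction $O(1/d)$ of the measurement energy. It does not limit a sensor that devotes all its energy to a few coordinates.

We show that such a sensor faces a second constraint: it must learn where to point.

**Theorem 1.1 (Informal).** *For two adaptive measurements per sample, fixed eigenvalues and $t\gtrsim d^2\log d$, the minimax squared errors have the following orders.*

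| Target | $t\lesssim kd^2$ | $kd^2\lesssim t\lesssim d^3$ | $t\gtrsim d^3$ |
|---|---|---|---|
| $k$ prescribed coordinates | $kd/t$ | $k^2d^3/t^2$ | $k^2/t$ |
| Leading eigenvalue | $d^3/t^2$ | $d^3/t^2$ | $1/t$ |

The rate $kd/t$ is attained by measurements that ignore which coordinates are wanted. Our contributions are:

- A lower bound for all adaptive schemes and all quadratic losses, with a term that the energy budget alone misses.
- An estimator that attains this bound with no logarithmic loss in the rate.
- The minimax rate for the leading eigenvalue.
- A polynomial separation between spiked and general covariances.

Section 2 discusses earlier work, and Section 3 gives the model and the estimator. Sections 4 and 5 state the results and explain the proofs. Section 6 lists limitations. Complete proofs are in the appendices.

## 2. Related Work

### 2.1 Compressed and Adaptive PCA

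Azizyan et al. (2015) show that $m$ random projections per sample reduce the effective sample size for covariance estimation to $tm^2/d^2$. The closest work to ours is Saad-Falcon et al. (2025), whose lower bounds use spiked covariances and the sine-squared loss. Blanchard et al. (2026) prove an adaptive query lower bound for subspace estimation in their study of bandit PCA. These results concern an entire matrix, vector or subspace. We know of no earlier minimax rate for prescribed coordinates in the adaptive model.

### 2.2 Functionals of Principal Components

Koltchinskii et al. (2020) estimate linear functionals efficiently from full samples. We borrow their use of three independent estimates to recover the cosine with the true eigenvector. One-step corrections for PCA appear in Janková and van de Geer (2021), and remainders that are products of two errors are familiar in semiparametric theory (Robins et al., 2009). Our second-moment analysis of the unnormalized Oja iterate follows the approach of Jain et al. (2016). A linear analogue of the eigenvalue problem is optimal-value estimation for bandits on the ball (arXiv:2612.11476).

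### 2.3 Lower Bounds for Adaptive Designs

It is classical that an optimal design can depend on unknown parameters (Chernoff, 1953). We quantify the cost of learning it. Khamaru et al. (2021) use Gaussian priors to show that *some* adaptive designs make one regression coefficient hard to estimate, whereas our bounds hold for *every* design. We bound mutual information by Fisher information through a log-Sobolev inequality, following Efroimovich and Aras et al. (2019). Rajaraman and Han (2026) use a related bottleneck in bandit convex optimization, where one hidden parameter must be learned to gain access to another.

## 3. Problem Setup

Samples $v_1,\dots,v_t\sim\mathcal N(0,\Sigma)$ are independent. A scheme observes $A_iv_i$, where $A_i\in\mathbb R^{m\times d}$ may depend on earlier observations and on private randomness, and $2\le m\le d$.

Fix known numbers $\lambda_1>\lambda_2$ with $\Delta=\lambda_1-\lambda_2\le\lambda_2$. This is the hard regime of Saad-Falcon et al. Let $\mathcal G$ consist of the covariances whose top eigenvalue $\lambda$ lies in $[\lambda_1,\lambda_1+\Delta]$ and whose other eigenvalues are at most $\lambda_2$. We let $\lambda$ vary because it is one of our targets. Write $\bar u$ for the unit top eigenvector.

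For a known $L\in\mathbb R^{d\times d}$ with singular values $\ell_1\ge\dots\ge\ell_d$, the loss of an estimate $\hat\theta$ is $\min_\pm\|\hat\theta\pm L\bar u\|^2$. Let $\mathcal R_t(L)$ be the infimum of those $r$ for which some scheme has loss at most $r$ with probability at least $2/3$, for every $\Sigma\in\mathcal G$. Define $\mathcal R_t^{\rm val}$ likewise for the loss $(\hat\lambda-\lambda)^2$.

An *allocation* is a vector $\pi\in[0,1]^d$ with $\sum_j\pi_j\le m$. With $1/0=\infty$, set
$$S=\frac{\lambda_1\lambda_2d^2}{\Delta^2m},\qquad \Gamma=1+\frac{\lambda_2^2d^3}{\Delta^2m^2t},$$
$$\operatorname{Rate}(L)=\frac{\lambda_1\lambda_2}{\Delta^2t}\,\min_{\pi}\sum_{j=1}^d\ell_j^2\min\Big\{\frac dm,\frac{\Gamma}{\pi_j}\Big\}.\tag{1}$$

**Normalization.** In the algorithm and proofs, we rotate so that $L=\operatorname{diag}(\ell_j)$ and rescale so that $\lambda_1+\Delta=1$. Then $\|\Sigma\|\le1$ and $\lambda_2\ge1/3$. Put
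$$D=d/m,\qquad n=\Delta^2t,\qquad \varepsilon=dD/n,$$
so that $\Gamma=1+\lambda_2^2D\varepsilon\asymp1+D\varepsilon$. All implicit constants are absolute.

### 3.1 Algorithm

Let $m'=\lfloor m/2\rfloor$. Given a vector $y$, choose a uniform set $I$ of $m'$ coordinates. Measure these coordinates of a fresh sample $v$, together with $\langle v,y\rangle$, and form
$$\widehat{\Sigma y}=\frac d{m'}\langle v,y\rangle\,v_I,$$
where $v_I$ is $v$ with the other coordinates set to zero. One sample can serve $m'$ vectors $y$.

For a small absolute constant $\delta$, define
$$N=\lfloor t/10\rfloor,\quad t_*=\Big\lceil\frac{dD}{\delta\Delta^2}\Big\rceil,\quad t_0=t_*\lceil\log d\rceil,\quad \eta_i=\frac8{\Delta\max\{i,t_*\}}\quad(i\in\mathbb Z).$$
Let $\pi$ minimize (1), and put $N_j=\lfloor\pi_jN/3\rfloor$. Call $j$ *focused* if $N_j\ge3t_*$ and $\Gamma/\pi_j\le D$.

**Algorithm 1 (Focused adaptive sensing).** Each step uses fresh samples.

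1. **Pilots.** Draw $y_{-2t_0}\sim\mathcal N(0,I)$, iterate $y_{i+1}=y_i+\eta_i\widehat{\Sigma y_i}$, and normalize $y_N$. Three independent runs give unit vectors $x,y,z$.
2. **Eigenvalue and cosine.** Using $N$ samples, set
$$\hat\lambda=\frac{N^{-1}\sum_v\langle y,v\rangle\langle v,z\rangle}{\langle y,z\rangle},\qquad \hat\alpha=\Big|\frac{\langle x,y\rangle\langle x,z\rangle}{\langle y,z\rangle}\Big|^{1/2}.$$
3. **Directions.** For each focused $j$, start at $w=0$ and, for $0\le i<N_j$, update
$$w\leftarrow w+\eta_i\big(e_j-\hat\lambda w-\Delta yy^Tw+\widehat{\Sigma w}\big).$$
Call the result $w_j$.
4. **Correction.** For each focused $j$, use $N_j$ samples to form
$$T_j=x_j-\hat\lambda\langle w_j,x\rangle+N_j^{-1}\sum_v\langle w_j,v\rangle\langle v,x\rangle.$$
For other $j$, set $T_j=x_j$.
5. **Return** $\hat\lambda$ and $\hat\theta=LT/\hat\alpha$.

Steps 3 and 4 need only $N$ samples each. Indeed, $N_j\le N$ and $\sum_jN_j\le m'N$. Lay the jobs end to end in $m'$ rows of length $N$, with one sample per column. No job then meets a sample twice. The total is at most $9N\le t$ when $N\ge2t_0$.

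## 4. Main Results

There are absolute constants $C_0,d_0$ such that the following hold for $d\ge d_0$.

**Theorem 4.1 (Upper Bound).** *If $t\ge C_0S\log d$, then Algorithm 1 shows that, for every $L$,*
$$\mathcal R_t(L)\lesssim\operatorname{Rate}(L),\qquad \mathcal R_t^{\rm val}\lesssim\lambda_1^2\Gamma/t.$$

**Theorem 4.2 (Lower Bound).** *If $t\ge C_0S$, then for every $L$,*
$$\mathcal R_t(L)\gtrsim\operatorname{Rate}(L),\qquad \mathcal R_t^{\rm val}\gtrsim\lambda_1^2\Gamma/t.$$

The proofs are in Appendices A and B. By Markov's inequality, the lower bounds also hold for expected loss.

**Corollary 4.3 (Prescribed Coordinates).** *If $L$ is an orthogonal projector of rank $k$ and $t\ge C_0S\log d$, then*
$$\boxed{\ \mathcal R_t(L)\asymp\frac{\lambda_1\lambda_2k}{\Delta^2t}\,\min\Big\{\frac dm,\ \Big\lceil\frac km\Big\rceil\Big(1+\frac{\lambda_2^2d^3}{\Delta^2m^2t}\Big)\Big\}.\ }$$

*Proof.* For the upper bound, take $\pi_j=\min\{1,m/k\}$ for $j\le k$. For the lower bound, every allocation has $\pi_j\le\min\{1,2m/k\}$ for at least half of these indices. ∎

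**Comparison to Prior Work.** The case $k=d$, $m=2$ is the rate of Saad-Falcon et al. The case $k=1$, $m=d$ has the order found by Koltchinskii et al. For $k=1$ and general $m$, compression costs a factor of order $\Gamma$, and the same is true for the eigenvalue. At $m=2$, the excess $\Gamma-1$ has exactly the order of the non-adaptive lower bound of Saad-Falcon et al. That quantity thus limits adaptive schemes as well.

### 4.1 Extension: Spiked Covariances Are Easier

Equal trailing eigenvalues already give the minimax rate for the whole eigenvector. For prescribed coordinates they do not.

**Proposition 4.4.** *In the setting of Corollary 4.3, restrict $\mathcal G$ to matrices $\lambda_2I+(\lambda-\lambda_2)\bar u\bar u^T$. The minimax risk is then at most a constant times*
$$\frac{\lambda_1\lambda_2}{\Delta^2t}\big(k\lceil k/m\rceil+\Gamma\big).$$

For example, take $m=2$, $\lambda_1=2$, $\lambda_2=1$, $k\asymp d^{1/3}$ and $t\asymp d^{7/3}$. The risk is $\Theta(d^{-1})$ on $\mathcal G$ and $O(d^{-5/3})$ on the spiked class. No argument confined to that class can prove Theorem 4.2.

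## 5. Proof Techniques

### 5.1 The Direction to Measure

Put $H=\lambda I-\Sigma$, $Q=I-\bar u\bar u^T$ and $K=H+\Delta\bar u\bar u^T$. Since $K^{-1}H=Q$, a vector $x$ with $\alpha=\langle\bar u,x\rangle$ satisfies
$$\alpha\bar u_j=x_j-\langle K^{-1}e_j,Hx\rangle.\tag{2}$$
To correct coordinate $j$, the sensor should therefore measure along $x$ and $K^{-1}e_j$. The second direction depends on the trailing covariance.

A fraction $\pi_j$ of the samples determines this direction to relative squared error $\varepsilon/\pi_j$. We show that the pilot's error is spread out, with second moment $O(D/n)$ in every direction. The product of the two errors is $D\varepsilon/(n\pi_j)$, and the correcting measurements add $1/(n\pi_j)$. Their sum has order $\Gamma/(n\pi_j)$.

### 5.2 Hiding the Direction

We construct covariances for which $\bar u_j$ is nearly proportional to $\langle U_j,g\rangle$. Here $g$ is a Gaussian perturbation of the spike, and $U_j$ is a random unit vector encoded in the trailing covariance.

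The energy budget leaves a subspace of dimension $\Omega(d)$ in which $g$ is barely measured. A successful scheme must make that subspace nearly orthogonal to $U_j$. This takes $\Omega(d)$ nats of information about $U_j$, and a second budget shows that the scheme has too few. The argument applies even if all the $U_j$ are revealed once measurement ends.

## 6. Limitations and Future Work

The upper bound holds with constant probability, and we do not prove it for expected loss. It starts at $t\asymp S\log d$, whereas the lower bound starts at $t\asymp S$. The constants are not optimized, and we report no experiments.

We assume Gaussian data and $\Delta\le\lambda_2$. For stronger spikes the trailing covariance has less influence, and we do not claim that (1) remains the rate. Functionals of higher-rank eigenspaces are also left open.

## Appendix A. Proof of the Upper Bound

We first fix $\delta$ small and then $C_0$ large. Implicit constants may depend on $\delta$ but not on $C_0$. We may therefore assume that $N\ge2t_0$ and that $\varepsilon$ is below any required constant.

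### A.1 Supporting Lemmas

Centered jointly Gaussian variables satisfy $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$. Hence, for a unit vector $e$,
$$\mathbb E\langle e,\widehat{\Sigma y}\rangle^2\le3(d/m')^2\|y\|^2\,\mathbb E\|e_I\|^2\le9D\|y\|^2.$$
The error $\xi=\widehat{\Sigma y}-\Sigma y$ thus satisfies
$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^T\preceq9D\|y\|^2I.\tag{3}$$
For $N'\ge t_*$, the step sizes satisfy
$$dD\eta_i\le8\delta\Delta,\qquad \eta_{i+1}\ge\Big(1-\frac{\Delta\eta_i}8\Big)\eta_i,\qquad \Delta\sum_{i=t_*}^{N'-1}\eta_i\ge8\log\frac{N'}{t_*}.\tag{4}$$
We also use the elementary inequality
$$\zeta^s\le\zeta/s\qquad(s\ge1,\ 0<\zeta\le1/e).\tag{5}$$

**Lemma A.1.** *Let $M$ be symmetric with spectrum in $[\Delta/2,2]$, and let $\gamma_i\in[\eta_i/2,\eta_i]$ be deterministic. Suppose that*
$$r_{i+1}=(I-\gamma_iM)r_i+\gamma_i\xi_i\qquad(i_0\le i<N'),$$
*where $\xi_i$ has mean zero given the past and $\mathbb E\xi_i\xi_i^T\preceq sI$. With $\Psi=\prod_i(I-\gamma_iM)$,*
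$$\mathbb Er_{N'}r_{N'}^T\preceq\Psi\,\mathbb E[r_{i_0}r_{i_0}^T]\,\Psi+2s\eta_{N'}M^{-1},\qquad \Psi^2\preceq\exp\Big(-M\sum_i\eta_i\Big).$$

*Proof.* Cross terms have mean zero. The first bound follows by induction, since for each eigenvalue $h$ of $M$, (4) gives
$$(1-\gamma_ih)^2\frac{2s\eta_i}h+s\gamma_i^2\le\frac{2s\eta_i}h\Big(1-\frac{\gamma_ih}2\Big)\le\frac{2s\eta_{i+1}}h.$$
The second follows from $(1-\gamma_ih)^2\le e^{-\eta_ih}$. ∎

### A.2 The Pilot Error Is Spread Out

**Lemma A.2.** *A pilot run has an event $\mathcal E_x$ of probability at least $0.99$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E_x}Qxx^TQ\big]\preceq\frac{CD}{\Delta t}H^\dagger,$$
*where $H^\dagger$ is the pseudoinverse.*

*Proof.* Dividing each update by $1+\eta_i\lambda$ does not change $x$. The recursion becomes
$$y_{i+1}=(I-\gamma_iH)y_i+\gamma_i\xi_i,\qquad \gamma_i=\frac{\eta_i}{1+\eta_i\lambda}\in[\eta_i/2,\eta_i],$$
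and (3) holds conditionally for $\xi_i$. Put $a_i=\mathbb E\langle\bar u,y_i\rangle^2$ and $b_i=\mathbb E\|Qy_i\|^2$. These start at $1$ and $d-1$. For small $\delta$, (3) and (4) give
$$a_{i+1}\le a_i+9D\gamma_i^2(a_i+b_i),$$
$$b_{i+1}\le(1-\gamma_i\Delta)^2b_i+9dD\gamma_i^2(a_i+b_i)\le(1-\gamma_i\Delta)b_i+72\delta\gamma_i\Delta a_i.$$

Let $\omega_i=\prod_{j<i}(1-\gamma_j\Delta)$. As long as the $a_j$ are at most $2$, we have $b_i\le d\omega_i+144\delta\le d\omega_i+1$. Moreover, $\sum_j\gamma_j\Delta\omega_j\le1$ by telescoping, and $D\sum_j\eta_j^2\le5Dt_0\eta_0^2\le320\delta$. Therefore
$$a_{i+1}-1\le9D\sum_{j\le i}\gamma_j^2(3+d\omega_j)\le9000\,\delta.$$
For small $\delta$, induction gives these bounds for all $i$.

The martingale $\langle\bar u,y_i\rangle$ starts from a standard normal variable, and its total increment has second moment at most $9000\delta$. For small $\delta$, the event $\mathcal E_x=\{|\langle\bar u,y_N\rangle|\ge1/200\}$ thus has probability at least $0.99$.

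For $i\ge-t_0$ we have $\omega_i\le1/d$, so $\mathbb E\|y_i\|^2\le4$. Apply Lemma A.1 on $\bar u^\perp$ with $i_0=-t_0$ and $s=36D$. This gives
$$\mathbb E\,Qy_Ny_N^TQ\preceq4\Psi^2+72D\eta_NH^\dagger.$$
Put $\zeta=t_*/(dN)$. We have $\Delta\sum_{i=-t_0}^{N-1}\eta_i\ge\log(1/\zeta)$. By (5), the eigenvalue of $\Psi^2$ corresponding to an eigenvalue $h\ge\Delta$ of $H$ is at most $\zeta^{h/\Delta}\le\zeta\Delta/h$. Both $\zeta\Delta$ and $D\eta_N$ are $O(D/(\Delta t))$. Finally, $\|y_N\|\ge1/200$ on $\mathcal E_x$. ∎

### A.3 Eigenvalue and Cosine

Let $\mathcal E=\mathcal E_x\cap\mathcal E_y\cap\mathcal E_z$. Lemma A.2 and independence give
$$\mathbb E\mathbf 1_{\mathcal E}\|Qx\|^2\lesssim\frac D{\Delta t}\operatorname{tr}H^\dagger\le\varepsilon,$$
$$\mathbb E\mathbf 1_{\mathcal E}\langle Qx,Qy\rangle^2\lesssim\Big(\frac D{\Delta t}\Big)^2\frac d{\Delta^2}=\frac{D\varepsilon}n,\qquad \mathbb E\mathbf 1_{\mathcal E}(y^THz)^2\lesssim\Big(\frac D{\Delta t}\Big)^2d=\frac{D\varepsilon}t.$$
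The same bounds hold for the other pilots and pairs. The numerator of $\hat\lambda$ equals $\lambda\langle y,z\rangle-y^THz$ plus a sampling error with second moment at most $3/N$.

By Markov's inequality, with probability at least $0.9$, the event $\mathcal E$ holds and all these squared quantities are at most a constant times their bounds. Each pilot then has absolute cosine at least $0.9$ with $\bar u$. Write $\alpha=\langle\bar u,x\rangle$, and expand $\langle x,y\rangle=\alpha\langle\bar u,y\rangle+\langle Qx,Qy\rangle$, and likewise for the other pairs. We obtain
$$\|Qy\|^2\lesssim\varepsilon,\qquad(\hat\lambda-\lambda)^2\lesssim\Gamma/t,\tag{6}$$
$$(\hat\alpha-|\alpha|)^2\lesssim D\varepsilon/n=\varepsilon^2/d,\qquad\hat\alpha\ge1/2.\tag{7}$$
This proves the eigenvalue bound.

### A.4 Learning the Directions

Condition on values of $(y,z,\hat\lambda)$ satisfying (6). This does not affect the law of $x$.

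Put $\tilde K=\hat\lambda I-\Sigma+\Delta yy^T$. Since $\Gamma/n\lesssim\varepsilon$, we have $\|\tilde K-K\|\le C\Delta\sqrt\varepsilon\le\Delta/2$. Thus $\tilde K$ has spectrum in $[\Delta/2,2]$, and $H\preceq K\preceq2\tilde K$.

Fix a focused $j$, and let $r_i=\Delta(w-\tilde K^{-1}e_j)$ at iteration $i$ of Step 3. Then $\|r_0\|\le2$, and
$$r_{i+1}=(I-\eta_i\tilde K)r_i+\eta_i\xi_i,\qquad \mathbb E\xi_i\xi_i^T\preceq18D\big(\mathbb E\|r_i\|^2+4\big)I.$$
If $\mathbb E\|r_i\|^2\le4$, then (4) gives
$$\mathbb E\|r_{i+1}\|^2\le4(1-\eta_i\Delta/2)+144dD\eta_i^2\le4.$$
The bound therefore holds throughout, and $\mathbb E\|w_j\|^2\le16/\Delta^2$.

Apply Lemma A.1 with $s=144D$. For $\zeta=t_*/N_j\le1/3$, (4) and (5) give $\|\tilde K\Psi^2\|\le\max_{h\ge\Delta/2}h\zeta^{2h/\Delta}\le\Delta\zeta/2$. Hence
$$\mathbb E\,r_{N_j}^T\tilde Kr_{N_j}\le2\Delta\zeta+288dD\eta_{N_j}\lesssim\Delta\varepsilon/\pi_j.$$
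The resolvent identity also gives
$$\|H^{1/2}(\tilde K^{-1}-K^{-1})\|\le\|H^{1/2}K^{-1}\|\,\|K-\tilde K\|\,\|\tilde K^{-1}\|\lesssim\sqrt{\varepsilon/\Delta}.$$
Together these imply
$$\mathbb E\|H^{1/2}(w_j-K^{-1}e_j)\|^2\lesssim\frac\varepsilon{\Delta\pi_j}.\tag{8}$$

### A.5 Combining the Bounds

Keep the same conditioning. For focused $j$, identity (2) gives
$$T_j-\alpha\bar u_j=(K^{-1}e_j-w_j)^THx+(\lambda-\hat\lambda)\langle w_j,x\rangle+\nu_j,$$
where $\nu_j$ is the sampling error in Step 4. On $\mathcal E_x$, the three terms have second moments at most constant multiples of
$$\frac{D\varepsilon}{n\pi_j},\qquad\frac\Gamma n,\qquad\frac1{n\pi_j}.$$
The first bound uses (8), Lemma A.2 and the independence of $x$ and $w_j$. The other two use (6) and $\mathbb E\|w_j\|^2\lesssim\Delta^{-2}$.

For unfocused $j$, the error is $e_j^TQx$, whose second moment on $\mathcal E_x$ is $O(D/n)$. Such an index has $\Gamma/\pi_j>D$ or $\pi_j\lesssim\varepsilon$, and in both cases $\Gamma/\pi_j\gtrsim D$. So for every $j$,
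$$\mathbb E\,\mathbf 1_{\mathcal E_x}(T_j-\alpha\bar u_j)^2\lesssim n^{-1}\min\{D,\Gamma/\pi_j\}.$$
Sum with weights $\ell_j^2$ and apply Markov's inequality. With overall probability at least $0.8$, both (7) and $\|L(T-\alpha\bar u)\|^2\lesssim\operatorname{Rate}(L)$ hold. On this event,
$$\|\hat\theta-\operatorname{sgn}(\alpha)L\bar u\|^2\lesssim\operatorname{Rate}(L)+\ell_1^2D\varepsilon/n\lesssim\operatorname{Rate}(L),$$
because $D\varepsilon\lesssim\min\{D,\Gamma\}$. This proves Theorem 4.1. ∎

### A.6 Proof of Proposition 4.4

Skip Step 3. Correct every $j\le k$, using $\pi_j=\min\{1,m/k\}$ and $w_j=e_j/(\hat\lambda-\lambda_2)$. Then
$$T_j=\frac{\lambda-\lambda_2}{\hat\lambda-\lambda_2}\,\alpha\bar u_j+\nu_j.$$
Under (6), the fraction is $1+O(\sqrt{\Gamma/n})$, and $\sum_{j\le k}\mathbb E\nu_j^2\lesssim k\lceil k/m\rceil/n$. The claim follows from $\|L\bar u\|\le1$, (7) and Markov's inequality. ∎

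## Appendix B. Information-Theoretic Lower Bounds

The assumption on $t$ gives $\varepsilon\le1$. Assume $L\ne0$. In this appendix, put $k=\lfloor d/5\rfloor$ and $p=d-1-k$. For large $d$,
$$d\le6k,\qquad d\le2p,\qquad k-1\le p/4.$$
Let $\tau>0$ be a sufficiently small absolute constant.

Each prior below gives $\mathcal G$ probability at least $0.99$ and forces the claimed loss with probability at least $0.9$. This rules out success probability $2/3$ throughout $\mathcal G$. By conditioning on its random seed, we may take the scheme to be deterministic.

### B.1 Construction

Set $\mu=\lambda_2-\Delta/2$ and $h=\lambda_1-\mu=3\Delta/2$. Split $\mathbb R^d=\mathbb R^k\oplus\mathbb R^p\oplus\mathbb R$. Let $U\in\mathbb R^{k\times p}$ have orthonormal rows $U_j$, and let $E=\operatorname{diag}(\rho_j)U$ with $0\le\rho_j\le\Delta/4$. For $g=(g',g'')\in\mathbb R^k\oplus\mathbb R^p$, define
$$B=\mu I+\begin{pmatrix}0&E\\E^T&0\end{pmatrix},\qquad\psi=(g,\sqrt{\lambda_1}),\qquad\Sigma=(B\oplus0)+\psi\psi^T.$$
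Note that $I/12\preceq B\preceq\lambda_2I$.

**Lemma B.1.** *If $\|g\|^2\le100\tau\Delta^2$ and all $\rho_j^2\le\tau\Delta^2$, then $\Sigma\in\mathcal G$ and*
$$1-\lambda_1/\lambda=g^T(\lambda I-B)^{-1}g.\tag{9}$$
*Choosing $\bar u_d>0$, we have for $j\le k$*
$$\bar u_j=(1+O(\tau))\sqrt{\lambda_1}\times\begin{cases}h^{-1}g'_j&\text{if }E=0,\\ h^{-2}\rho_j\langle U_j,g''\rangle&\text{if }g'=0.\end{cases}\tag{10}$$

*Proof.* Interlacing bounds the second eigenvalue by $\lambda_2$, while $\lambda\ge\Sigma_{dd}=\lambda_1$. The eigenvector equation gives (9) and
$$\bar u\propto\big((\lambda I-B)^{-1}g,\ \sqrt{\lambda_1}/\lambda\big).$$
The right side of (9) is at most $100\tau\Delta\le\Delta=1-\lambda_1$. Hence $\lambda\le1$ and $\lambda-\lambda_1\le100\tau\Delta$. The displayed vector therefore has squared norm $(1+O(\tau))/\lambda_1$.

If $E=0$, its $j$th entry is $g'_j/(\lambda-\mu)$. If $g'=0$, block elimination and $EE^T=\operatorname{diag}(\rho_j^2)$ show that the entry is $\rho_j\langle U_j,g''\rangle/((\lambda-\mu)^2-\rho_j^2)$. Since $\lambda-\mu=(1+O(\tau))h$, (10) follows. ∎

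**A stronger observer.** A sample has the form $v_i=(s_ig+\xi_i,\sqrt{\lambda_1}s_i)$, with independent $s_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,B)$. Project the scheme's measurement space onto each of the first two blocks. Choose matrices $A_i'$ and $A_i''$, with $\min\{m,k\}$ and $\min\{m,p\}$ orthonormal rows, whose row spaces contain these projections. From now on write $A_i=A_i'\oplus A_i''$.

After the measurements are chosen, reveal $s_i$ and $A_i(s_ig+\xi_i)$. These determine the original observation. Let $Y$ be the resulting transcript. Its density is
$$f(Y\mid g,U)=\prod_i\phi(s_i;0,1)\,\phi\big(o_i;\,s_iA_ig,\,A_iBA_i^T\big),\tag{11}$$
where $o_i$ is the revealed vector, $\phi$ is the Gaussian density, and $A_i$ is a function of the past.

The logarithm of (11) is quadratic in $g$. A Gaussian prior on $g'$ or $g''$ therefore has a Gaussian posterior given $(Y,U)$. Its precision increases by the corresponding diagonal block of
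$$\sum_is_i^2A_i^T(A_iBA_i^T)^{-1}A_i\preceq12\sum_is_i^2A_i^TA_i.\tag{12}$$
Under any prior, define the expected energies
$$\pi_j=\frac1t\,\mathbb E\sum_i\|A_i'e_j\|^2\qquad(j\le k).\tag{13}$$
They lie in $[0,1]$ and sum to at most $m$.

### B.2 Choosing the Prior Scales

For $M\ge1$, let $\Phi_M=\min_\pi\sum_{j\le d}\ell_j^2\min\{M,1/\pi_j\}$, where the minimum is over allocations.

**Lemma B.2.** *There are $\pi_1^*,\dots,\pi_k^*\in[1/M,1]$ such that $V=\sum_{j\le k}\ell_j^2/\pi_j^*$ is at least $\Phi_M/36$ and the following holds. For every $\pi\in[0,1]^k$ with sum at most $m$, the set $J=\{j:\pi_j\le4\pi_j^*\}$ satisfies $\sum_{j\in J}\ell_j^2/\pi_j^*\ge V/2$.*

*Proof.* If at most $m$ of $\ell_1,\dots,\ell_k$ are nonzero, take $\pi^*\equiv1$ and let $F$ be their index set. The claim about $J$ is then immediate.

Otherwise, let $\pi_j^*$ be $\ell_j/\vartheta$ clipped to $[1/M,1]$. Decrease $\vartheta$ from infinity, adding $j$ to a set $F$ when $\ell_j/\vartheta$ reaches $1/M$, one index at a time in case of ties. The sum $\sum_{j\in F}\pi_j^*$ rises from $0$ to more than $m$, with jumps of at most $1$. Stop when it lies in $[m/2,m]$.

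For $j\in F$ we have $\ell_j\ge\vartheta\pi_j^*$, so $V\ge\vartheta^2m/2$. For $j\notin J$ we have $\pi_j^*<1$, so $\ell_j\le\vartheta\pi_j^*$. Hence
$$\sum_{j\notin J}\ell_j^2/\pi_j^*\le\vartheta^2\sum_{j\notin J}\pi_j^*\le\vartheta^2m/4\le V/2.$$

In both cases, $\pi^*\mathbf 1_F$ has sum at most $m$ and costs $V$ on the first $k$ coordinates. Divide it by $6$ and repeat it on the at most six consecutive blocks of $k$ coordinates. Since the $\ell_j$ are nonincreasing, this allocation costs at most $36V$. ∎

### B.3 From Posterior Variance to Loss

**Lemma B.3.** *Let $Z\in\mathbb R^k$ be Gaussian given a $\sigma$-field $\mathcal F$. Put $b_j=\mathbb EZ_j^2$ and $b=\sum_jb_j>0$. Suppose that a fixed set $J$ has $\sum_{j\in J}b_j\ge b/2$ and*
$$\mathbb P\big(\operatorname{Var}(Z_j\mid\mathcal F)<b_j/16\big)\le0.01\qquad(j\in J).$$
*Suppose also that $\|\theta-Z\|\le10^{-4}\|Z\|$ with probability at least $0.99$. Then every $\mathcal F$-measurable $\hat\theta$ has $\min_\pm\|\hat\theta\pm\theta\|\ge10^{-4}\sqrt b$ with probability at least $0.9$.*

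*Proof.* Let $c_i$ be the eigenvalues of the conditional covariance, and let $W=\sum_ic_i$. By Markov's inequality, with probability at least $0.98$ the indices of small conditional variance carry at most half the weight of $J$. In that case $W\ge b/64$.

For any $\mathcal F$-measurable point $q$ and any $\beta>0$, the Gaussian Laplace transform gives
$$\mathbb P\big(\|Z-q\|^2\le\beta W\mid\mathcal F\big)\le e\prod_i\Big(1+\frac{2c_i}{\beta W}\Big)^{-1/2}\le e\Big(1+\frac2\beta\Big)^{-1/2}\le2\sqrt\beta.$$
Take $\beta=10^{-4}$ and $q=\pm\hat\theta$. With probability at least $0.94$, both distances exceed $\sqrt b/800$. Also $\|Z\|\le10\sqrt b$ with probability at least $0.99$. The triangle inequality completes the proof. ∎

### B.4 The Energy Budget: $D\varepsilon\le1$

Here $\Gamma\le2$, so $\operatorname{Rate}(L)\lesssim\Phi_D/n$. Apply Lemma B.2 with $M=D$. Take $E=0$, $g''=0$, and independent
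$$g'_j\sim\mathcal N(0,\sigma_j^2),\qquad\sigma_j^2=\frac\tau{t\pi_j^*}.$$
Then $\mathbb E\|g\|^2\le\tau dD/t\le\tau\Delta^2$, so Lemma B.1 applies with probability at least $0.99$.

Let $J$ correspond to the energies (13). A positive definite matrix $P$ satisfies $(P^{-1})_{jj}\ge1/P_{jj}$. So (12) gives
$$\operatorname{Var}(g_j'\mid Y)\ge\Big(\sigma_j^{-2}+12\sum_is_i^2\|A_i'e_j\|^2\Big)^{-1}.$$
The sum has mean $t\pi_j$, because $s_i$ is independent of $A_i'$. For $j\in J$, Markov's inequality shows that this variance is at least $\sigma_j^2/2$, except with probability $48\tau$.

Apply Lemma B.3 with $\mathcal F=\sigma(Y)$, $\theta=(\ell_j\bar u_j)_{j\le k}$ and $Z_j=\ell_j\sqrt{\lambda_1}h^{-1}g_j'$. The $b_j$ are proportional to $\ell_j^2/\pi_j^*$, and (10) supplies the required approximation. The loss is at least a constant times
$$b\asymp V/n\gtrsim\Phi_D/n\gtrsim\operatorname{Rate}(L).$$

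### B.5 Hidden Directions: $D\varepsilon>1$

Now $\Gamma\le2D\varepsilon$, so $\operatorname{Rate}(L)\lesssim D\varepsilon\,\Phi_{1/\varepsilon}/n$. Apply Lemma B.2 with $M=1/\varepsilon$. Take $g'=0$, let $U$ be Haar distributed, and independently draw $g''\sim\mathcal N(0,\sigma^2I_p)$, where
$$\sigma^2=\frac{\tau D}t,\qquad\rho_j^2=\frac{\tau\Delta^2\varepsilon}{\pi_j^*}\le\tau\Delta^2.$$
Again $\mathbb E\|g\|^2\le\tau\Delta^2$, so Lemma B.1 applies with probability at least $0.99$. Let $J$ correspond to (13) under this prior.

**Step 1: A large subspace is barely measured.** Put $G=\sum_is_i^2A_i''^TA_i''$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $1/(12\sigma^2)$. This projector is a function of $Y$ alone. By (12),
$$\operatorname{Cov}(g''\mid Y,U)\succeq(\sigma^{-2}I+12G)^{-1}\succeq\tfrac12\sigma^2\Pi.\tag{14}$$
The codimension of its range is at most $12\sigma^2\operatorname{tr}G$, whose mean is at most $12\sigma^2mt\le24\tau p$. Therefore
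$$\mathbb P(\operatorname{rank}\Pi<p/2)\le48\tau.\tag{15}$$

**Step 2: The transcript says little about $U_j$.** Fix $j\in J$, and let $X$ consist of $g$ and the other rows of $U$. Given $X$, the row $U_j$ is uniform on the unit sphere of a subspace $\mathcal V$ of dimension $q=p-k+1\ge3p/4$.

The log-Sobolev inequality for the uniform probability measure on $\mathbb S^{q-1}$ (Mueller and Weissler, 1982) states that, for smooth positive $f$,
$$\int f\log f-\Big(\int f\Big)\log\int f\le\frac1{2(q-1)}\int\frac{\|\nabla f\|^2}f.$$
Apply it to (11) as a function of $U_j$, and integrate over $Y$ and $X$. The spherical gradient is no longer than the Euclidean gradient, and $2(q-1)\ge p$. Thus
$$I(U_j;Y\mid X)\le\frac1p\,\mathbb E\|\nabla_{U_j}\log f(Y\mid g,U)\|^2.\tag{16}$$

To compute this score, put $C_i=A_iBA_i^T$ and $(z_i',z_i'')=C_i^{-1}(o_i-s_iA_ig)$. Given the past, $s_i$ and the parameters, this vector is centered Gaussian with covariance $C_i^{-1}\preceq12I$. Differentiating the logarithm of the $i$th factor of (11) gives
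$$\rho_j\langle A_i'e_j,z_i'\rangle\,A_i''^Tz_i''$$
minus its conditional mean. These terms are martingale differences. By the Gaussian fourth-moment bound of Appendix A.1, each has conditional second moment at most $3\cdot12^2\rho_j^2m\|A_i'e_j\|^2$.

Since $\pi_j\le4\pi_j^*$ and $\Delta^2\varepsilon mt=d^2$, (16) yields
$$I(U_j;Y\mid X)\le\frac{432\rho_j^2mt\pi_j}p\le\frac{1728\,\tau d^2}p\le C\tau p.\tag{17}$$

**Step 3: The barely measured subspace cannot avoid $U_j$.** Consider the event
$$\mathcal B=\{\operatorname{rank}\Pi\ge p/2,\ \|\Pi U_j\|^2<1/8\}.$$
If $\operatorname{rank}\Pi\ge p/2$, then $\operatorname{range}\Pi\cap\mathcal V$ has dimension at least $p/4\ge q/4$.

A uniform unit vector in $\mathbb R^q$ has squared projection at most $r/(2q)$ on a fixed $r$-dimensional subspace with probability at most $e^{-r/11}$ (Dasgupta and Gupta, 2003, Lemma 2.2). So if $U_j$ is redrawn given $X$, independently of $Y$, then $\mathcal B$ has probability at most $e^{-p/44}$.

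The relative entropy of the true law with respect to this resampled law is $I(U_j;Y\mid X)$. Data processing applied to $\mathbf 1_{\mathcal B}$ therefore gives
$$\mathbb P(\mathcal B)\le\frac{I(U_j;Y\mid X)+\log2}{p/44}.$$
By (15) and (17), for small $\tau$ and large $d_0$,
$$\mathbb P\big(\|\Pi U_j\|^2<1/8\big)\le0.01.\tag{18}$$

**Step 4: Conclusion.** Set $\mathcal F=\sigma(Y,U)$ and
$$Z_j=\ell_j\sqrt{\lambda_1}h^{-2}\rho_j\langle U_j,g''\rangle.$$
The vector $Z$ is Gaussian given $\mathcal F$. Its second moments $b_j=\ell_j^2\lambda_1h^{-4}\rho_j^2\sigma^2$ are proportional to $\ell_j^2/\pi_j^*$. By (14),
$$\operatorname{Var}(Z_j\mid\mathcal F)\ge b_j\|\Pi U_j\|^2/2.$$
Lemma B.2, (18) and (10) now verify the hypotheses of Lemma B.3 for $\theta=(\ell_j\bar u_j)_{j\le k}$. The loss is at least a constant times
$$b\asymp\frac{D\varepsilon}nV\gtrsim\frac{D\varepsilon}n\Phi_{1/\varepsilon}\gtrsim\operatorname{Rate}(L).$$
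This proves the first assertion of Theorem 4.2.

### B.6 The Leading Eigenvalue

Take $E=0$, $g'=0$ and $g''\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma^2=\tau D/t$. The proofs of (14) and (15) apply for any value of $D\varepsilon$. On the event of Lemma B.1, equation (9) becomes
$$\|g\|^2=\varphi(\lambda),\qquad\varphi(s)=\frac{(s-\lambda_1)(s-\mu)}s.$$
On $[\lambda_1,1]$ we have $0\le\varphi'\le1-\lambda_1\mu\le4\Delta$. Clipping an estimate $\hat\lambda$ to this interval can only improve it, and then
$$\big|\varphi(\hat\lambda)-\|g\|^2\big|\le4\Delta|\hat\lambda-\lambda|.$$

Suppose that $\operatorname{rank}\Pi\ge p/2$. By (14), at least $p/2$ eigenvalues $c_i$ of the posterior covariance are at least $\sigma^2/2$. Whatever the posterior mean,
$$\big|\mathbb E[e^{\mathrm i\omega\|g\|^2}\mid Y]\big|\le\prod_i(1+4\omega^2c_i^2)^{-1/4}\le(1+\omega^2\sigma^4)^{-p/8}\le\frac1{1+p\omega^2\sigma^4/8}.$$
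Fourier inversion bounds the posterior density of $\|g\|^2$ by $\sqrt2/(\sigma^2\sqrt p)$. Hence $\|g\|^2$ lies within $\sigma^2\sqrt p/100$ of $\varphi(\hat\lambda)$ with conditional probability at most $0.03$. With overall probability at least $0.9$,
$$(\hat\lambda-\lambda)^2\gtrsim\frac{\sigma^4p}{\Delta^2}\asymp\frac{D\varepsilon}t.$$

Finally, compare $\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$ with the matrix whose first entry is $\lambda_1+\tau/\sqrt t$. Both lie in $\mathcal G$, since $n\ge1$. The relative entropy between their full $t$-sample laws is $O(\tau^2)$, so their total variation distance is below $1/3$. The two-point argument gives $\mathcal R_t^{\rm val}\gtrsim1/t$.

Together, the two bounds give $\mathcal R_t^{\rm val}\gtrsim(1+D\varepsilon)/t\asymp\Gamma/t$. Undoing the normalization completes the proof of Theorem 4.2. ∎
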